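\documentclass[conference, a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EM}{E_{\rm M}}
\newcommand{\RM}{R_{\rm M}}
\newcommand{\Rs}{R^\star}
\newcommand{\ps}{p^\star}
\newcommand{\rs}{r^\star}
\newcommand{\zs}{\zeta^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approaching Marton's Error Exponent with Few Codebook Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marton's error exponent is usually achieved with a separate codebook distribution for every source type.
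This paper asks how many distributions are needed.
We consider discrete memoryless sources in which every letter has a distortion-free reproduction.
Let $K(\eps)$ be the least number of i.i.d.\ codebook distributions that achieve a given positive exponent, at a positive distortion level, with $\eps$ nats of excess rate.
We prove that $K(\eps)=O(\eps^{-3/2})$, with a constant that depends only on the optimal rates at the given distortion and at zero distortion, and not on the alphabet sizes.
The distributions lie on a path obtained from the line search recently proposed for computing the exponent.
The bound is attained up to an absolute factor by instances whose alphabets grow as $\eps\to0$.
For a fixed source, $O(\log(1/\eps))$ distributions suffice at almost every rate and distortion level.
This order is exact for certain ternary sources under Hamming distortion.
For these sources, no sequence of codes with a bounded number of codeword compositions attains Marton's exponent.
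\end{abstract}

\section{Introduction}

In channel coding, one codeword composition is enough to attain the optimal error exponent, because every code has a constant-composition subcode of essentially the same rate \cite{ck}.
In joint source-channel coding, Tauste Campo \textit{et al.} \cite{tauste} showed that two product distributions attain Csisz\'ar's exponent, which had been derived with polynomially many classes.
In lossy source coding, the optimal exponent was found by Marton \cite{marton}.
The usual proof covers each source type separately, so the number of codebook distributions grows with the blocklength.

Marton's exponent is defined by a non-convex problem.
It can be discontinuous \cite{ahlswede}, and Blahut's exponent \cite{blahut} gives only its lower convex envelope \cite{arikan,jitsumatsu}.
Jitsumatsu \cite{jitsumatsu} expressed its inverse through two parameters.
Ye \textit{et al.} \cite{ye} then reduced the computation to a line search over one slope parameter, with a convex subproblem at each slope.
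These subproblems produce reproduction distributions as auxiliary variables.
This suggests a question about codes: can the distributions met along the line search replace the type-by-type construction, and how many of them are needed?

The closest results that we know of treat either one distribution or all of them.
Tridenski and Zamir \cite{tz} found the exponent of a single i.i.d.\ ensemble, and Zhou, Tan and Motani \cite{ztm} analyzed Gaussian ensembles.
Universal lossy codes draw on the whole simplex of reproduction distributions \cite{mw}.
A divergence net of that simplex gives excess rate $\eps$ with about $\eps^{-(N-1)/2}$ distributions, where $N$ is the size of the reproduction alphabet \cite{tang}.

We show that one path in the simplex is enough.
Under the standing assumptions of Section II, sampling this path gives excess rate $\eps$ with $O(\eps^{-3/2})$ distributions, where the constant depends only on two rates (Theorem~\ref{thm:upper}).
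The power $3/2$ and the dependence on both rates are optimal in the worst case over finite alphabets (Theorem~\ref{thm:lower}).
For a fixed source, the count falls to $O(\log(1/\eps))$ under a regularity condition that holds almost everywhere.
At regular points with a unique optimal output distribution, a comparison of two variances decides whether the count is bounded or logarithmic, apart from the case of equality (Theorem~\ref{thm:fixed}).
The count is unbounded for some sources under Hamming distortion, and on the vertical segments of the exponent in Ahlswede's counterexample with a large cross-class penalty.

\section{Marton's Error Exponent and I.I.D.\ Codebooks}

The following assumptions stand throughout.
The alphabets $\mcX$ and $\mcY$ have finite sizes $M$ and $N$, and the source distribution $q$ has full support.
The distortion $d(x,y)\geq0$ is finite, with $\min_y d(x,y)=0$ for every $x$.
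The distortion level $\Delta$ and the target exponent $E$ are positive.
Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

Let $R(\Delta,p)$ be the rate-distortion (RD) function of $p$.
Marton's exponent and its inverse are
\begin{align*}
\EM(R,\Delta)&=\min\{D(p\Vert q):R(\Delta,p)\geq R\},\\
\RM(E,\Delta)&=\max_{p\in\mcB}R(\Delta,p),\quad \mcB=\{p:D(p\Vert q)\leq E\}.
\end{align*}
We write $\Rs=\RM(E,\Delta)$.
The error probability $P_n$ of a length-$n$ code is the probability that no codeword is within per-letter distortion $\Delta$ of the source block.
A sequence of codes \emph{achieves} $E$ if $\liminf_n-\frac1n\log P_n\geq E$.
The least asymptotic rate at which this is possible is $\Rs$ \cite{marton}.

A codebook drawn i.i.d.\ from a distribution $r$ on $\mcY$ covers blocks of type $p$ at rates above \cite{dk}
\begin{equation}\label{primal}
\Lambda(p,r)=\min_{W:\,\mbbE d\leq\Delta}\ \sum_x p(x)D(W(\cdot|x)\Vert r),
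\end{equation}
which may be infinite.
For a slope $\zeta\geq0$, put
\begin{align*}
\psi_{r,\zeta}(x)&=-\log\sum_y r(y)e^{-\zeta(d(x,y)-\Delta)},\\
f(p,r,\zeta)&=\ip{p}{\psi_{r,\zeta}}.
\end{align*}
We use the standard dual formulas \cite[Lemma 1]{tz}, \cite[Lemma 2]{jitsumatsu}
\begin{align}
\Lambda(p,r)&=\sup_{\zeta\geq0}f(p,r,\zeta),\label{dual}\\
R(\Delta,p)&=\min_r\Lambda(p,r)=\max_{\zeta\geq0}\min_r f(p,r,\zeta).\label{rd}
\end{align}
Comparison with a distortion-free test channel gives
\begin{equation}\label{zero}
\min_r f(p,r,\zeta)\leq R(0,p)-\zeta\Delta\leq\log N-\zeta\Delta.
\end{equation}
Hence the maximizing slopes lie in $[0,(\log N)/\Delta]$, and $R(\Delta,p)$ is continuous.

The function $f$ is smooth, linear in $p$, convex in $r$ and concave in $\zeta$, and $f(p,r,0)=0$.
Under the test channel $W(y|x)\propto r(y)e^{-\zeta d(x,y)}$, let $\delta_{r,\zeta}(x)=\mbbE[d\,|X=x]$. Then
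\begin{equation}\label{deriv}
\partial_\zeta f=\ip{p}{\delta_{r,\zeta}}-\Delta,\qquad
\partial_\zeta^2f=-\mbbE\,{\rm Var}(d\,|X).
\end{equation}

We call $(r,\zeta)$ an \emph{optimal pair} for $p$ if $r$ and $\zeta$ attain the two outer extrema in \eqref{rd}.
Such a pair is a saddle point of $f(p,\cdot,\cdot)$.
If $R(\Delta,p)>0$, it has $\zeta>0$ and $\partial_\zeta f=0$.
If $p$ has full support, all minimizers of $f(p,\cdot,\zeta)$ share the same $\psi_{r,\zeta}$, since $-\log$ is strictly convex.

\section{Covering Model}

Fix $\eps\geq0$.
We say that $r$ \emph{serves} $p$ if $\Lambda(p,r)\leq\Rs+\eps$.
Let $K(\eps)$ be the least number of distributions that together serve every $p\in\mcB$, with $K(\eps)=\infty$ if no finite family does.
The next lemma, a standard application of the method of types, gives the operational meaning of this number.

\begin{lemma}\label{lem:op}
(a) If $K(\eps)<\infty$, a union of $K(\eps)$ i.i.d.\ random subcodebooks achieves $E$ at every rate above $\Rs+\eps$.

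(b) Let $k<K(\eps)$. No sequence of codes with at most $k$ codeword compositions achieves $E$ at an asymptotic rate of at most $\Rs+\eps$.
The same holds for the average error probability of a union of $k$ i.i.d.\ subcodebooks.
The compositions and distributions may depend on $n$.
\end{lemma}
\begin{proof}
(a) Let $x^n$ have type $p\in\mcB$, let $r$ serve $p$, and let $W$ attain \eqref{primal}.
Round each $np(x)W(y|x)$ down, and give the remainder in row $x$ to a letter of least distortion in the support of $r$.
The distortion does not increase, and the objective changes by $o(1)$, uniformly in $p$.
Thus a word drawn from $r^{\otimes n}$ covers $x^n$ with probability at least $e^{-n(\Rs+\eps)-o(n)}$.
With subcodebooks of equal size, $x^n$ is missed with doubly exponentially small probability.
The types outside $\mcB$ have total probability at most $(n+1)^Me^{-nE}$.

(b) Pass to a subsequence on which the compositions or distributions $r_{j,n}$ converge to $r_j$, $1\leq j\leq k$.
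There are $p\in\mcB$ and slopes $\zeta_j$ with $f(p,r_j,\zeta_j)>\Rs+\eps$ for every $j$.
After moving $p$ slightly towards $q$, we may assume $D(p\Vert q)<E$.
Take types $p_n\to p$.
By Chernoff's bound, a word drawn from $r_{j,n}^{\otimes n}$ covers a given block of type $p_n$ with probability at most $e^{-nf(p_n,r_{j,n},\zeta_j)}$.
By conditioning on the composition and by symmetry, the fraction of this type class covered by a fixed word of composition $r_{j,n}$ is at most $(n+1)^N$ times that bound.
In both cases a vanishing fraction is covered, so $P_n\geq e^{-nD(p\Vert q)-o(n)}$ along the subsequence.
\end{proof}

Since $\Lambda(p,r)$ is convex in $p$, the minimax theorem does not provide a single $r$ for all of $\mcB$.
It does apply once the slope is fixed \cite[Lemma 3]{jitsumatsu}.
Thus for each $\zeta$ there is a distribution $r[\zeta]$ with
\begin{align}
\max_{p\in\mcB}f(p,r[\zeta],\zeta)&=\max_{p\in\mcB}\min_r f(p,r,\zeta)\notag\\
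&\leq\min\{\Rs,\ \RM(E,0)-\zeta\Delta\},\label{fixed}
\end{align}
where we used \eqref{rd} and \eqref{zero}.
This is the subproblem solved at each point of the line search in \cite{ye}.

Inequality \eqref{fixed} controls $r[\zeta]$ at one slope, whereas \eqref{dual} involves all slopes.
The following lemma closes this gap.

\begin{lemma}\label{lem:path}
Let $(r(t),\zeta(t))$, $0\leq t\leq1$, be a continuous path with $\zeta(0)=0<\zeta(1)$.
Suppose that $f(p,r(t),\zeta(t))\leq R'$ for all $t$, and that $f(p,r(1),\zeta(1))\leq0$.
Then $\Lambda(p,r(t))\leq R'$ for some $t$.
\end{lemma}
\begin{proof}
Consider $\partial_\zeta f(p,r(t),\zeta(t))$.
If it is non-positive at $t=0$, then $\Lambda(p,r(0))=0\leq R'$.
Otherwise, note that it is non-positive at $t=1$, by concavity and $f(p,r,0)=0$.
It therefore vanishes at some $t$, and there $\zeta(t)$ attains the supremum in \eqref{dual}.
\end{proof}

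\section{Codebook Design via Line Search}

Our construction has two layers:
\begin{itemize}
\item The outer layer solves \eqref{fixed} on a grid of slopes and joins consecutive solutions by segments.
\item The inner layer replaces each segment by finitely many points.
\end{itemize}
The first subsection carries this out and shows that the resulting count is optimal in the worst case.
The second treats a fixed source.

\subsection{Codebooks for Arbitrary Finite Alphabets}

For the inner layer we use the arcsine grid, which is the Fisher-information quantization familiar from universal coding \cite{rissanen}:
\[
\mu_l=\sin^2\theta_l,\qquad\theta_l=\frac{(2l-1)\pi}{4m},\qquad1\leq l\leq m.
\]

\begin{lemma}\label{lem:round}
Let $r^\lambda=(1-\lambda)r'+\lambda r''$.
For every $p$ and $\lambda\in[0,1]$, some $l$ satisfies $\Lambda(p,r^{\mu_l})\leq\Lambda(p,r^\lambda)+\pi^2/m^2$.
\end{lemma}
\begin{proof}
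Assume that $\Lambda(p,r^\lambda)$ is finite, and let $W$ attain it.
Put $\nu(y)=\lambda r''(y)/r^\lambda(y)$, and let $\bar\nu$ be its mean under the output distribution of $W$.
For $0<\mu<1$, the log-sum inequality gives
\[
\log\frac{r^\lambda(y)}{r^\mu(y)}\leq\nu(y)\log\frac\lambda\mu+(1-\nu(y))\log\frac{1-\lambda}{1-\mu}.
\]
The right side has mean $D_2(\bar\nu\Vert\mu)-D_2(\bar\nu\Vert\lambda)$, where $D_2$ is the binary divergence.
Using the same $W$ for $r^\mu$, we get
\[
\Lambda(p,r^\mu)-\Lambda(p,r^\lambda)\leq D_2(\bar\nu\Vert\mu)\leq\frac{(\bar\nu-\mu)^2}{\mu(1-\mu)}.
\]
Write $\bar\nu=\sin^2\theta$ with $\theta\in[0,\pi/2]$, and choose $l$ with $|\theta-\theta_l|\leq h=\pi/(4m)$.
Since $\sin h\leq\sin2\theta_l$,
\[
|\bar\nu-\mu_l|=|\sin(\theta-\theta_l)\sin(\theta+\theta_l)|\leq2h\sin2\theta_l.
\]
As $\mu_l(1-\mu_l)=\frac14\sin^22\theta_l$, the loss is at most $16h^2=\pi^2/m^2$.
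\end{proof}

For the outer layer we take equal steps at small slopes and geometric steps at large slopes.
Algorithm~\ref{alg} combines the two layers.

\begin{algorithm}[htbp]
\caption{Selection of Codebook Distributions}
\label{alg}
\begin{algorithmic}[0]
\REQUIRE{$d,q,E,\Delta$; rate bounds $R,R_0$; tolerance $\eps$}
\STATE Set $m=\lceil\pi\sqrt{2/\eps}\,\rceil$, $j=0$, $\zeta_0=0$, $r_0$ uniform, $\mathcal F=\emptyset$
\WHILE{$\zeta_j<R_0/\Delta$}
\STATE $\zeta_{j+1}\leftarrow\zeta_j+\frac\eps2\max\{1/\Delta,\ \zeta_j/R\}$
\STATE $r_{j+1}\leftarrow r[\zeta_{j+1}]$, as in \eqref{fixed}
\STATE Add $(1-\mu_l)r_j+\mu_lr_{j+1}$, $1\leq l\leq m$, to $\mathcal F$
\STATE $j\leftarrow j+1$
\ENDWHILE
\RETURN $\mathcal F$
\end{algorithmic}
\end{algorithm}

\begin{remark}
Suppose that a maximizer $p$ of the max-min problem in \eqref{fixed} has full support.
Then any minimizer of $f(p,\cdot,\zeta)$ can be used as $r[\zeta]$, since all minimizers share $\psi_{r,\zeta}$.
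This is the distribution sought by the inner Blahut--Arimoto loop of \cite{ye}.
\end{remark}

\begin{theorem}\label{thm:upper}
Let $R\geq\RM(E,\Delta)$, $R_0\geq\max\{R,\RM(E,0)\}$ and $0<\eps\leq\min\{1,R\}$.
The output of Algorithm~\ref{alg} serves all of $\mcB$, and
\[
K(\eps)\leq22\,R\Big(1+\log\frac{R_0}{R}\Big)\eps^{-3/2}.
\]
\end{theorem}
\begin{proof}
Fix $p\in\mcB$. By \eqref{fixed}, $f(p,r_j,\zeta_j)\leq R$ for all $j$.
We join $(r_j,\zeta_j)$ to $(r_{j+1},\zeta_{j+1})$ as follows.

If $\zeta_j\leq R/\Delta$, then $\partial_\zeta f\geq-\Delta$ gives $f(p,r_{j+1},\zeta)\leq R+\eps/2$ on $[\zeta_j,\zeta_{j+1}]$.
We move linearly from $r_j$ to $r_{j+1}$ at slope $\zeta_j$, and then raise the slope.

If $\zeta_j>R/\Delta$, concavity gives $f(p,r_j,\zeta)\leq R\zeta/\zeta_j\leq R+\eps/2$ on the same interval.
We raise the slope first, and then move linearly from $r_j$ to $r_{j+1}$.

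By convexity in $r$, we have $f\leq R+\eps/2$ on the whole path.
The same argument with the sharper bound $f(p,r_j,\zeta_j)\leq\Rs$ from \eqref{fixed} gives $f\leq\Rs+\eps/2$, since $\Rs(1+\eps/(2R))\leq\Rs+\eps/2$.
At the endpoint, \eqref{fixed} gives $f\leq0$.
By Lemma~\ref{lem:path}, some $r$ on one of the segments has $\Lambda(p,r)\leq\Rs+\eps/2$.
By Lemma~\ref{lem:round}, some member of $\mathcal F$ serves $p$.

The number of segments is at most
\[
\Big\lceil\frac{2R}\eps\Big\rceil+\Big\lceil\frac{\log(R_0/R)}{\log(1+\eps/(2R))}\Big\rceil
\leq\frac{4R}\eps\Big(1+\log\frac{R_0}R\Big),
\]
and each contributes $m\leq5.5/\sqrt\eps$ distributions.
\end{proof}

Thus $k$ distributions lose $O(k^{-2/3})$ in rate.
The factor $\eps^{-1}$ comes from choosing a slope, and the factor $\eps^{-1/2}$ from choosing a mixing weight.
The next theorem shows that both are necessary.

\begin{theorem}\label{thm:lower}
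Fix $R>0$ and $R_0\geq5R$.
For all sufficiently small $\eps$, each of the following holds for some finite-alphabet instance, depending on $\eps$, with $\RM(E,\Delta)\leq R+\eps$ and $\RM(E,0)\leq R_0$.

(a) For any $E>0$ prescribed in advance, $K(\eps)\geq c\,\eps^{-3/2}$, where $c>0$ depends only on $E$, $R$ and $R_0$.

(b) For a suitable $E=O(\log(1/\eps))$,
\[
K(\eps)\geq\frac{R}{2560}\Big(1+\log\frac{R_0}R\Big)\eps^{-3/2}.
\]
\end{theorem}

\textit{Sketch of Proof:}
The reproduction alphabet has one group of letters for each slope in a fine grid.
To serve a given type, a distribution must put most of its mass on groups within $O(\eps)$ of a particular slope.
It must also balance these groups to accuracy $O(\sqrt\eps)$.
The required slope and balance can be varied independently within $\mcB$.
The full proof is in Appendix A.

\subsection{Codebooks for a Fixed Source}

For a fixed source, only the types near a maximizer $\ps$ of $R(\Delta,\cdot)$ on $\mcB$ are hard to serve.
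Let $(\rs,\zs)$ be an optimal pair for $\ps$, and write $\psi=\psi_{\rs,\zs}$ and $\delta=\delta_{\rs,\zs}$.
We call $(E,\Delta)$ \emph{regular} if $\Rs>0$ and, for some $\rho,c>0$,
\begin{gather}
D(\ps\Vert q)=E,\qquad\ps(x)\propto q(x)e^{\rho\psi(x)},\label{reg1}\\
R(\Delta,p)\leq\Rs-c\|p-\ps\|^2\quad\text{for all }p\in\mcB.\label{reg2}
\end{gather}
Condition \eqref{reg1} implies that, for every $p$,
\begin{equation}\label{slack}
\sigma(p):=\Rs-\ip p\psi=\frac{D(p\Vert\ps)+E-D(p\Vert q)}\rho.
\end{equation}
By Pinsker's inequality, $\sigma(p)\geq\|p-\ps\|^2/(2\rho)$ on $\mcB$.

\begin{lemma}\label{lem:generic}
Fix $q$ and $d$.
For almost every $\Delta>0$, and then for almost every $R$ with $0<\EM(R,\Delta)<\infty$, the pair $(\EM(R,\Delta),\Delta)$ is regular, with $\Rs=R$ and $1/\rho=\partial\RM/\partial E$.
\end{lemma}

At these points $\rho$ is the slope of Marton's exponent.
To state our criterion, write
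\[
\delta=\alpha_0+\alpha_1\psi+\eta,
\]
where $\eta$ is orthogonal to $1$ and $\psi$ in $L^2(\ps)$.
Under $\ps$ and the test channel of $(\rs,\zs)$, put
\[
U=\mbbE\,\eta(X)^2,\qquad V=\mbbE\,{\rm Var}(d\,|X).
\]

\begin{theorem}\label{thm:fixed}
Fix $q$, $d$ and a regular pair $(E,\Delta)$, and let $\eps\to0$.

(a) $K(\eps)=O(\log(1/\eps))$.

(b) If $\rho U<V$, then $K(0)<\infty$.

(c) If $\rho U>V$ and $\rs$ is the only minimizer of $\Lambda(\ps,\cdot)$, then $K(\eps)=\Theta(\log(1/\eps))$. In particular, $K(0)=\infty$.
\end{theorem}

\textit{Sketch of Proof:}
Types at distance about $h$ from $\ps$ have spare rate of order $h^2$, so boundedly many distributions serve each dyadic shell.
Along the boundary of $\mcB$, the sign of $\rho U-V$ determines whether $\Lambda(\cdot,\rs)$ rises above $\Rs$ near $\ps$.
If it does, then along a suitable curve each distribution serves only a bounded number of dyadic scales.
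Lemma~\ref{lem:generic} and Theorem~\ref{thm:fixed} are proved in Appendix B.

\section{Examples and Discussions}

\subsection{Binary Sources and Hamming Distortion}

At a regular pair $\psi$ is not constant, because $E>0$.
For a binary source this gives $U=0$, so finitely many distributions suffice at every regular pair.
Three letters can already require an unbounded number.

\begin{corollary}\label{cor:hamming}
Let $d$ be the Hamming distortion, and let $\ps$ be a distribution of full support that takes at least three distinct values.
For every sufficiently small $\Delta>0$ there is a $\rho_0$ with the following property.
If $\rho>\rho_0$, $q\propto(\ps)^{1+\rho}$ and $E=D(\ps\Vert q)$, then $K(\eps)=\Theta(\log(1/\eps))$.
No sequence of codes with asymptotic rate $\Rs$ and a bounded number of compositions achieves $\EM(\Rs,\Delta)=E$.
\end{corollary}
\begin{proof}
Put $\Delta'=\Delta/(M-1)$ and $\Gamma=-\Delta\log\Delta'-(1-\Delta)\log(1-\Delta)$.
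On $\mathcal H=\{p:\min_xp(x)>\Delta'\}$ we have $R(\Delta,p)=H(p)-\Gamma$ \cite{erokhin}.
Take $\Delta$ so small that $\ps\in\mathcal H$, $H(\ps)>\Gamma$, and $D(p\Vert\ps)\geq\Gamma$ for all $p\notin\mathcal H$.
The optimal pair for $\ps$ is given by
\[
e^{-\zs}=\frac{\Delta'}{1-\Delta},\qquad\rs=\frac{\ps-\Delta'}{1-\Delta-\Delta'},
\]
so $\psi=-\log\ps-\Gamma$ and $\delta=1-(1-\Delta)\rs/\ps$.
Thus \eqref{reg1} holds, and so does \eqref{slack} with $R(\Delta,\ps)$ in place of $\Rs$.

For every $p$ we have $H(p)-\Gamma=\ip p\psi-D(p\Vert\ps)$.
Using $R(\Delta,p)\leq H(p)$ outside $\mathcal H$, we obtain
\begin{equation}\label{support}
R(\Delta,p)\leq\ip p\psi\quad\text{for all }p.
\end{equation}
By \eqref{slack}, $\ps$ is the unique maximizer on $\mcB$, \eqref{reg2} holds, and $\EM(\Rs,\Delta)=E$.

The matrix $(e^{-\zs d(x,y)})$ is invertible, so $\rs$ is unique.
The function $\delta$ is a constant plus a positive multiple of $e^{\psi}$, and $\psi$ takes at least three values. Hence $U>0$.
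Neither $U$ nor $V$ depends on $\rho$.
Theorem~\ref{thm:fixed}(c) and Lemma~\ref{lem:op}(b) now apply with $\rho_0=V/U$.
\end{proof}

By \eqref{slack} and \eqref{support}, $\EM(R,\Delta)\geq E+\rho(R-\Rs)$ for all $R$.
So Marton's exponent meets its convex envelope at $\Rs$.
The need for many distributions therefore persists where Marton's and Blahut's exponents agree.

\subsection{Ahlswede's Counterexample}

Here $\mcX=\mcY$ is split into classes $\mcX_A$ and $\mcX_B$.
Distinct letters have distortion $1$ within $\mcX_A$, $a$ within $\mcX_B$, and $b$ across the classes, while $d(x,x)=0$.
We take the parameters of \cite{jitsumatsu,ye}: $|\mcX_A|=8$, $|\mcX_B|=512$, $a=0.340$ and $\Delta=0.254$.
Those papers compute a jump of $\EM$, that is, an interval on which $\RM$ is constant.
The following corollary, proved in Appendix B, applies to every such interval of positive rate.

\begin{corollary}\label{cor:ahlswede}
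Let $b$ be sufficiently large.
If $\RM(E',\Delta)=\RM(E,\Delta)>0$ for some $0<E'<E$, then $K(\eps)=\Omega(\log(1/\eps))$ as $\eps\to0$.
\end{corollary}

\section{Conclusion}

The line search used to compute Marton's exponent also yields codes that approach it.
With $k$ i.i.d.\ codebook distributions, the worst-case excess rate over finite alphabets has order $k^{-2/3}$ under the rate bounds of Theorem~\ref{thm:lower}.
For a fixed source at a regular point, the excess rate decays at least exponentially in $k$, but it need not reach zero.
We have not determined the exact order when $\rho U=V$, when $\rho U>V$ and $\rs$ is not unique, or at points that are not regular.
Several simultaneous distortion constraints, for which the slope is a vector, would be a natural next case.

\appendices

\section{Proof of Theorem \ref{thm:lower}}

Throughout this appendix, $\eps$ is small in terms of $R$ and $R_0$, and in part (a) also in terms of $E$.

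\subsubsection{A Family of Distortion Measures}
Let $\Delta=1$, $T=R_0-R\geq4R$, $J=\lceil T/\eps\rceil$ and $\zeta_j=jT/J$ for $1\leq j\leq J$.
Let $\Omega$ be a finite set of labels.
Each label $\omega$ carries numbers $a_1(\omega),\dots,a_J(\omega)\in[-1,1]$, chosen below, with
\begin{equation}\label{admissible}
\zeta_ja_j\leq R,\qquad a_J=-1.
\end{equation}
For a large integer $L$, take $\mcX=\Omega\times\mathbb Z_L$ and $\mcY=\{1,\dots,J\}\times\mathbb Z_L$.
The distortion between $(\omega,u)$ and $(j,v)$ is $1+a_j(\omega)$ if
\[
(v-u)\bmod L<Le^{\zeta_ja_j(\omega)-R},
\]
and is $L$ otherwise.
We identify a law $P$ on $\Omega$ with the source distribution in which $\omega\sim P$ and $u$ is independent and uniform.
The source $q$ is uniform on $\mcX$.

If $r$ is uniform on group $j$, then $\psi_{r,\zeta}\leq R+(\zeta-\zeta_j)a_j$.
For $\zeta\leq T$, choose $j$ with $|\zeta-\zeta_j|\leq\eps$. For $\zeta>T$, choose $j=J$.
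By \eqref{rd}, $R(1,p)\leq R+\eps$ for every $p$.
Each source letter is reproduced without distortion by at least a fraction $e^{-R_0}$ of group $J$, so $R(0,p)\leq R_0$.
The rate conditions of the theorem therefore hold.

Now let $r$ be arbitrary, with mass $w_j$ on group $j$, and put
\[
S(\zeta)=\sum_jw_j\,\mbbE_Pe^{(\zeta_j-\zeta)a_j}.
\]
For $\zeta\in[R/2,T]$, Jensen's inequality and averaging over $u$ give
\[
e^{-f(P,r,\zeta)}\leq e^{-R}S(\zeta)+e^T/L+e^{-R(L-1)/2}.
\]
Choose $L$ so that the last two terms sum to at most $\eps e^{-R}$.
If $r$ serves $P$, then $f\leq R+2\eps$ at every slope, and hence
\begin{equation}\label{Sbound}
S(\zeta)\geq1-3\eps\qquad\text{for }R/2\leq\zeta\leq T.
\end{equation}

\subsubsection{A Counting Bound}
Suppose that, for each $i$ in a finite set $I$, we have numbers $s_i\in[R,T/2]$ and $b_i\in[2R/T,1]$, a set $G_i\subseteq\{1,\dots,J-1\}$, and laws $P_{i,\lambda}\in\mcB$ for $0\leq\lambda\leq1$.
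Suppose that the sets $G_i$ are disjoint.
Write $t_j=\zeta_j-s_i$, and assume that under $P_{i,\lambda}$, for every $j<J$:
\begin{itemize}
\item[(C1)] $|a_j|\leq b_i$ almost surely;
\item[(C2)] $\mbbE e^{t_ja_j}$ is at most $1$ if $j\in G_i$, and at most $1-7\eps$ otherwise;
\item[(C3)] $\mbbE[a_je^{t_ja_j}]$ is affine in $\lambda$, with slope at least $\gamma b_i>0$ if $j\in G_i$, and slope zero otherwise.
\end{itemize}
We claim that
\begin{equation}\label{count}
K(\eps)\geq\frac{\gamma|I|}{20\sqrt\eps}.
\end{equation}

Let $r$ serve $P_{i,\lambda}$.
Note that $e^{t_Ja_J}\leq e^{-T/2}\leq1-7\eps$.
Thus \eqref{Sbound} at $s_i$ and (C2) give
\[
\sum_{j\in G_i}w_j\geq\frac47,\qquad w_J\leq\frac{3\eps}{1-e^{-T/2}}\leq b_i^2.
\]
The first inequality shows that $r$ determines $i$.

Put $z=\sqrt\eps/b_i$, which is at most $\min\{1,R/2\}$, and let $F(\lambda)=\sum_jw_j\mbbE[a_je^{t_ja_j}]$.
We have $\sum_jw_j\mbbE[a_j^2e^{t_ja_j}]\leq2b_i^2$ by (C1), (C2) and the bound on $w_J$.
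Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\[
1-3\eps\leq S(s_i\pm z)\leq1\mp zF(\lambda)+2\eps.
\]
Therefore $|F(\lambda)|\leq5b_i\sqrt\eps$.
By (C3), $F$ has slope at least $\gamma b_i/2$.
So the values of $\lambda$ served by $r$ lie in an interval of length $20\sqrt\eps/\gamma$.
This proves \eqref{count}.

\subsubsection{Proof of Part (a)}
Put
\[
\theta=\min\{1,\sqrt{E/5}\},\quad\beta=\frac{\min\{\theta,R/3\}}T,\quad\tau=\frac{12\eps}{\beta\theta},
\]
and $l(j)=\lfloor\zeta_j/\tau\rfloor$.
A label is a vector of signs $(\omega_*,\omega_0,\dots,\omega_{l(J)})$.
For $j<J$, set
\[
a_j=\beta\big(\omega_{l(j)}+\omega_*-\theta\zeta_j/T\big).
\]
Then $|a_j|\leq R/T$, so \eqref{admissible} holds, and (C1) holds with $b_i=1$.
Let $I$ consist of the even integers $i$ with $s_i=i\tau\in[R,T/2]$, and let $G_i=\{j:l(j)\in\{i-1,i\}\}$.
Under $P_{i,\lambda}$ the signs are independent, with
\begin{gather*}
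\mbbE\omega_*=\theta s_i/T,\quad\mbbE\omega_{i-1}=\theta\lambda,\quad\mbbE\omega_i=\theta(\lambda-1),\\
\mbbE\omega_l=-\frac\theta{l-i+1/2}\quad\text{for }l\notin\{i-1,i\}.
\end{gather*}
A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign.
Since $\sum_{k\in\mathbb Z}(k+1/2)^{-2}=\pi^2$, we get
\[
D(P_{i,\lambda}\Vert q)\leq\theta^2(3+\pi^2-8)\leq E.
\]

By Hoeffding's lemma and $\beta\leq\theta/T$,
\[
\log\mbbE e^{t_ja_j}\leq\beta t_j\mbbE\omega_{l(j)}-\frac{\beta\theta}Tt_j^2+\beta^2t_j^2
\leq\beta t_j\mbbE\omega_{l(j)}.
\]
The last expression is always non-positive.
For $j\notin G_i$ we have $|t_j|\geq\frac23\tau|l(j)-i+\frac12|$, so it is at most $-\frac23\beta\theta\tau=-8\eps$.
This gives (C2).

For $j\notin G_i$, the law of $a_j$ does not depend on $\lambda$.
For $j\in G_i$ we have $|t_j|\leq\tau$, so $a\mapsto ae^{t_ja}$ has derivative at least $1/2$ on $[-1,1]$.
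Changing $\omega_{l(j)}$ from $-1$ to $1$ raises $a_j$ by $2\beta$, and the probability of the value $1$ has slope $\theta/2$ in $\lambda$.
Thus (C3) holds with $\gamma=\beta\theta/2$.
Since $|I|\geq R/(2\tau)-1$, part (a) follows from \eqref{count}.

\subsubsection{Proof of Part (b)}
Put $\tau=8\eps/R$, and let $I$ consist of the integers $i\geq0$ with $s_i=Re^{2i\tau}\leq T/2$.
Let $b_i=R/s_i$ and $G_i=\{j:|\log(\zeta_j/s_i)|<\tau\}$.
Take $\Omega=I\times\{0,1\}$ and $E=\log(2|I|)$, so that every law on $\Omega$ belongs to $\mcB$.
For $j<J$ and $k\in\{0,1\}$, set
\[
a_j(i,k)=b_i\cdot\begin{cases}
1,&t_j<0,\ j\notin G_i,\\
k,&t_j<0,\ j\in G_i,\\
k-1,&t_j\geq0,\ j\in G_i,\\
-1,&t_j\geq0,\ j\notin G_i.
\end{cases}
\]
Let $P_{i,\lambda}$ give mass $\lambda$ to $(i,1)$ and $1-\lambda$ to $(i,0)$.

Conditions \eqref{admissible} and (C1) are immediate.
We always have $t_ja_j\leq0$, and for $j\notin G_i$,
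\[
t_ja_j\leq-R(1-e^{-\tau})=-8\eps+O(\eps^2).
\]
This gives (C2).
For $j\in G_i$, the slope in (C3) is $b_ie^{-b_i|t_j|}\geq b_i/2$, so we may take $\gamma=1/2$.
Finally,
\[
|I|\geq\frac R{16\eps}\log\frac T{2R}\geq\frac R{64\eps}\Big(1+\log\frac{R_0}R\Big),
\]
because $4\log\frac{x-1}2\geq1+\log x$ for $x\geq5$.
Part (b) follows from \eqref{count}. \hfill$\square$

\section{Proofs for a Fixed Source}

Here $c$ and $C$ denote positive constants that depend only on the instance and may change from line to line.
We write $g(p)=\min_rf(p,r,\zs)$.
This function is concave and satisfies $g(p)\leq R(\Delta,p)$, with equality at $\ps$.

\subsubsection{Proof of Lemma \ref{lem:generic}}
Call $(E,\Delta)$ \emph{good} if $\xi=\partial\RM/\partial E$ exists and is positive there, and if, as $h\to0$,
\begin{equation}\label{second}
\RM(E,\Delta+h)+\RM(E,\Delta-h)-2\Rs=O(h^2).
\end{equation}

We first show that almost every rate comes from a good pair.
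The function $\RM$ is the maximum of $\max_{p\in\mcB}\min_rf$ over a locally bounded range of slopes.
These functions are concave in $E$, affine in $\Delta$, and locally uniformly bounded.
Hence $\RM$ is locally Lipschitz on $(0,\infty)^2$ and convex in $\Delta$.
For each $E$, convexity gives \eqref{second} for almost every $\Delta$.
The set on which \eqref{second} fails is Borel.
By Fubini's theorem, for almost every $\Delta$ it fails only on a null set of $E$.

Fix such a $\Delta$.
A locally Lipschitz function is differentiable almost everywhere, and it maps null sets and the zero set of its derivative to null sets.
So the values of $E$ that are not good have a null image under $\RM(\cdot,\Delta)$.
If $E=\EM(R,\Delta)\in(0,\infty)$, then $\RM(E,\Delta)\geq R>\RM(E',\Delta)$ for all $E'<E$.
By continuity, $\RM(E,\Delta)=R$.
It remains to prove that good pairs are regular.

Since $\xi>0$, we have $\Rs>0$ and $D(\ps\Vert q)=E$.
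Let $p_s=(1-s)\ps+sq$. Then
\[
\RM(D(p_s\Vert q),\Delta)\geq g(p_s)\geq\Rs-Cs,
\]
so $E-D(p_s\Vert q)=O(s)$.
If $\ps$ had a zero entry, this difference would have order $s\log(1/s)$.
Thus $\ps$ has full support, and all minimizers of $f(\ps,\cdot,\zs)$ share $\psi$.
By Danskin's theorem \cite{danskin}, $g$ is differentiable at $\ps$ with gradient $\psi$.
The function $\RM(D(p\Vert q),\Delta)-g(p)$ is non-negative and vanishes at $\ps$.
Differentiating it there shows that $\xi\log(\ps/q)-\psi$ is constant.
This is \eqref{reg1} with $\rho=1/\xi$.

Now let $p\in\mcB$ have optimal slope $\zeta$, and put $G=\Rs-R(\Delta,p)$.
By \eqref{rd},
\begin{align*}
\RM(E,\Delta+h)&\geq\Rs-G-\zeta h,\\
\RM(E,\Delta-h)&\geq\Rs+\zs h.
\end{align*}
Hence \eqref{second} gives $G\geq(\zs-\zeta)h-Ch^2$ for small $|h|$.
The slopes are bounded, so we may take $h$ to be a small fixed multiple of $\zs-\zeta$.
This yields $|\zeta-\zs|\leq C\sqrt G$.
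By concavity in the slope,
\[
\Rs-G\leq f(p,\rs,\zeta)\leq\Rs-\sigma(p)+(\zeta-\zs)\ip{p-\ps}\delta.
\]
Thus $c\|p-\ps\|^2\leq G+C\sqrt G\,\|p-\ps\|$, which implies \eqref{reg2}. \hfill$\square$

\subsubsection{A Local Expansion}
Assume $\Rs>0$.
Consider the triples $(\bar p,\bar r,\bar\zeta)$ in which $(\bar r,\bar\zeta)$ is an optimal pair for $\bar p$ and $R(\Delta,\bar p)\geq\Rs/2$.
They form a compact set, on which $\bar\zeta>0$ and $\partial_\zeta f=0$.
On this set $\bar V=-\partial_\zeta^2f$ is also positive.
Otherwise $d(x,\cdot)$ would be constant on the support of $\bar r$ whenever $\bar p(x)>0$.
Then $f(\bar p,\bar r,\cdot)$ would be linear with zero slope, and $R(\Delta,\bar p)$ would be zero.
In particular, $V>0$.

Write $\bar\psi=\psi_{\bar r,\bar\zeta}$ and $\bar\delta=\delta_{\bar r,\bar\zeta}$.
Uniformly over these triples, \eqref{deriv} gives
\begin{align}
f(p,\bar r,\bar\zeta+z)={}&\ip p{\bar\psi}+z\ip{p-\bar p}{\bar\delta}-\bar Vz^2/2\notag\\
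&+O(|z|^3+z^2\|p-\bar p\|).\label{taylor}
\end{align}
For small $\|p-\bar p\|$, concavity places the maximum at $z=O(\|p-\bar p\|)$. Hence
\begin{equation}\label{expand}
\Lambda(p,\bar r)=\ip p{\bar\psi}+\frac{\ip{p-\bar p}{\bar\delta}^2}{2\bar V}+O(\|p-\bar p\|^3).
\end{equation}

\subsubsection{Proof of Theorem \ref{thm:fixed}(a)}
First consider $p\in\mcB$ with $p\neq\ps$. By \eqref{reg2}, $R(\Delta,p)<\Rs$.
Mixing an optimal $r$ with a small amount of the uniform distribution gives an $r$ of full support with $\Lambda(p,r)<\Rs$.
For this $r$ we have $f\leq-\log\min_yr(y)-\zeta\Delta$.
The supremum in \eqref{dual} is then over a bounded interval, so $\Lambda(\cdot,r)$ is continuous.
By compactness, finitely many distributions serve, with $\eps=0$, the part of $\mcB$ outside any given open neighborhood of $\ps$.

Next, let $Q\subseteq\mcB$ be a compact convex set in a small fixed neighborhood of $\ps$. We claim that
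\begin{equation}\label{cell}
\min_r\sup_{p\in Q}\Lambda(p,r)\leq\max_{p\in Q}R(\Delta,p)+C({\rm diam}\,Q)^2.
\end{equation}
Apply the minimax theorem \cite{fan} to $r$ and to finitely supported laws on pairs $(p,\zeta)$, with payoff $\mbbE f$.
It bounds the left side by $\sup_\Pi\min_r\mbbE_\Pi\Lambda(p,r)$, where $\Pi$ ranges over finitely supported laws on $Q$.
Given $\Pi$, use \eqref{expand} at its mean $\bar p\in Q$.
The linear term averages to $R(\Delta,\bar p)$, which proves \eqref{cell}.

Fix a small $\kappa\leq1/4$.
For small $h$, cover the shell $h/2\leq\|p-\ps\|\leq h$ by balls of radius $\kappa h$ centered in the shell.
The number of balls is bounded independently of $h$.
For the intersection of each ball with $\mcB$, the right side of \eqref{cell} is at most
\[
\Rs-ch^2/16+4C\kappa^2h^2\leq\Rs.
\]
So boundedly many distributions serve each shell.
By \eqref{cell}, one more serves all $p\in\mcB$ with $\|p-\ps\|\leq\sqrt{\eps/(4C)}$.
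There are $O(\log(1/\eps))$ dyadic shells in between. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:fixed}(b)}
Let $p\to\ps$ within $\mcB$, and write $\sigma=\sigma(p)$.
We have $\ip{p-\ps}\delta=-\alpha_1\sigma+\ip{p-\ps}\eta$.
By the Cauchy--Schwarz inequality and \eqref{slack},
\begin{align*}
\ip{p-\ps}\eta^2&\leq U\sum_x\frac{(p(x)-\ps(x))^2}{\ps(x)}\\
&=(2+o(1))UD(p\Vert\ps)\leq(2\rho U+o(1))\sigma.
\end{align*}
Also $\|p-\ps\|^3=o(\sigma)$. Thus \eqref{expand} gives
\[
\Lambda(p,\rs)\leq\Rs-\big(1-\rho U/V-o(1)\big)\sigma.
\]
So $\rs$ serves a neighborhood of $\ps$ in $\mcB$ with $\eps=0$.
As shown in part (a), finitely many distributions serve the rest. \hfill$\square$

\subsubsection{A Logarithmic Lower Bound}
The remaining two results rest on the following lemma, which does not assume regularity.

\begin{lemma}\label{lem:log}
Suppose that $\Rs>0$, that $\ps$ has full support, and that $\rs$ is the only minimizer of $\Lambda(\ps,\cdot)$.
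Suppose that for all small $s>0$ there are $p_s\in\mcB$ and $z_s=O(s)$ with
\begin{gather*}
\|p_s-\ps\|=O(s),\qquad\ip{p_s}\psi=\Rs+O(s^2),\\
f(p_s,\rs,\zs+z_s)\geq\Rs+cs^2.
\end{gather*}
Then $K(\eps)=\Omega(\log(1/\eps))$.
\end{lemma}
\begin{proof}
Fix a small $s_0<\zs$.
Let $r$ serve $p_s$, where $\sqrt\eps\leq s\leq s_0$, and put $v=r-\rs$.
We first show that $\|v\|=O(s)$, uniformly in $r$ and $\eps$.

Let $A=(e^{-\zs d(x,y)})$ and $u=A\rs$.
The optimality of $\rs$ gives
\begin{equation}\label{kkt}
\ip{\nabla_rf(\ps,\rs,\zs)}v=-\ip{\ps}{Av/u}\geq0.
\end{equation}
Since $-\log(1+t)\geq-t+ct^2$ on bounded subsets of $(-1,\infty)$, it follows that $f(\ps,r,\zs)\geq\Rs+c\|Av\|^2$.
Moreover, $\psi_{r,\zs}-\psi=O(\|Av\|)$. Hence
\[
f(p_s,r,\zs)\geq\Rs+c\|Av\|^2-Cs\|Av\|-Cs^2.
\]
The left side is at most $\Rs+s^2$.
Therefore $\|Av\|=O(s)$ and $f(p_s,r,\zs)\geq\Rs-Cs^2$.
Since $\partial_\zeta^2f$ is bounded and $f(p_s,r,\zs\pm s)\leq\Rs+s^2$, we also have $\partial_\zeta f(p_s,r,\zs)=O(s)$.

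Define the linear form
\[
\ell(v)=\sum_{x,y}\ps(x)A_{xy}\,d(x,y)v(y)/u(x).
\]
As $\ell(\rs)=\Delta$, \eqref{deriv} gives $\partial_\zeta f(p_s,r,\zs)=\ell(v)+O(s)$.
Thus $\ell(v)=O(s)$.

Any distribution $r'$ with $Ar'=u$ and $\ell(r')=\Delta$ has $f(\ps,r',\zs)=\Rs$ and $\partial_\zeta f(\ps,r',\zs)=0$.
Then $\Lambda(\ps,r')=\Rs$, so $r'=\rs$.
Hoffman's bound \cite{hoffman} states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the residual.
It gives $\|v\|\leq C(\|Av\|+|\ell(v)|)=O(s)$.

Suppose that $r$ also serves $p_{s'}$, where $s\leq s'\leq s_0$.
The gradient $\nabla_rf(p_{s'},\rs,\zs+z_{s'})$ differs from the one in \eqref{kkt} by $O(s')$.
Convexity in $r$ therefore yields
\[
\Rs+s^2\geq f(p_{s'},r,\zs+z_{s'})\geq\Rs+cs'^2-Cs's.
\]
Hence $s'\leq\kappa s$ for a constant $\kappa>1$.
Serving $p_s$ for all $s\in[\sqrt\eps,s_0]$ thus takes at least $\log(s_0/\sqrt\eps)/\log\kappa$ distributions.
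\end{proof}

\subsubsection{Proof of Theorem \ref{thm:fixed}(c)}
Since $\rho U>V$, we can choose $\beta$ with $U/(2\rho)<\beta<U^2/(2V)$.
For small $s$, define the distribution
\[
p_s=\ps\Big(1+s\eta-\beta s^2\frac{\psi-\Rs}{{\rm Var}_{\ps}\psi}\Big).
\]
Then $\sigma(p_s)=\beta s^2$ and $D(p_s\Vert\ps)=Us^2/2+O(s^3)$.
By \eqref{slack}, $p_s\in\mcB$.
Also $\ip{p_s-\ps}\delta=Us+O(s^2)$.
With $z_s=Us/V$, \eqref{taylor} gives
\[
f(p_s,\rs,\zs+z_s)=\Rs+\Big(\frac{U^2}{2V}-\beta\Big)s^2+O(s^3).
\]
Lemma~\ref{lem:log} gives the lower bound, and part (a) gives the upper bound. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:ahlswede}}
Choose a maximizer with $D(\ps\Vert q)\leq E'<E$.
Then $\ps$ is a local, and hence global, maximizer of $g$ on the simplex.

For $b\geq1$, the matrix $A=(e^{-\zs d(x,y)})$ is positive definite.
Indeed, it is a positive diagonal matrix plus non-negative multiples of the all-one matrices on $\mcX$, $\mcX_A$ and $\mcX_B$.
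Put
\[
u_A=\frac{1+7e^{-\zs}}8-e^{-b\zs},\quad u_B=\frac{1+511e^{-a\zs}}{512}-e^{-b\zs}.
\]
Both numbers are positive.
Let $r^\circ$ be uniform within each class, with masses on $\mcX_A$ and $\mcX_B$ in the ratio $u_B:u_A$.
Then $Ar^\circ$ is constant, so $\psi_{r^\circ,\zs}$ is a constant, which bounds $g$ from above.
The bound is attained at $p$ exactly when $r^\circ$ minimizes $f(p,\cdot,\zs)$.
This happens exactly when $Ap$ is constant, that is, when $p=r^\circ$.
Hence $\ps=r^\circ$ has full support and $\psi\equiv\Rs$.
Since $A$ is invertible, $\rs=r^\circ$ is unique.

Suppose that $\delta$ were constant, and hence equal to $\Delta=0.254$.
On $\mcX_A$ we have $\delta\geq7/(e^{\zs}+7)$, so $\zs\geq3$.
As $b\to\infty$, the class masses then stay bounded away from zero, and the cross-class terms in $\delta$ vanish uniformly.
The equation on $\mcX_A$ becomes $7/(e^{\zs}+7)=0.254+o(1)$, so $\zs<3.1$ for large $b$.
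On $\mcX_B$ this gives
\[
\delta=\frac{511a}{e^{a\zs}+511}+o(1)>0.33,
\]
a contradiction. Thus $U'={\rm Var}_{\ps}\delta>0$.

Take $p_s=\ps(1+s(\delta-\Delta))$, which lies in $\mcB$ for small $s$, and $z_s=U's/V$.
By \eqref{taylor}, $f(p_s,\rs,\zs+z_s)=\Rs+U'^2s^2/(2V)+O(s^3)$.
Lemma~\ref{lem:log} completes the proof. \hfill$\square$

\end{document}
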